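# On the Existence of Coding Margins in Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of Mehta and Gray for predictive sparse coding require a *coding margin*: all but $s$ of the $k$ atoms must be far from entering the LASSO solution. We ask how much an arbitrary dictionary must change in order to acquire one. Shortening its atoms by one percent is enough. For fixed regularization, in any dimension, and for $\log^4k\le s<k$, a random shortening gives an $s$-margin of order $\log s/\log k$ on **every** input in the unit ball. No small perturbation of any kind does better in general. In dimension $d$, the $(d+\rho)$-margin attainable by shortening can be exponentially small in $d/(\rho+1)$, but is at least of order $1/\log^2k$ at $\rho=d$. For a prescribed constant margin we find the exact exponent of $k$ in the necessary sparsity level, and it is a step function. The same randomization makes the LASSO Lipschitz in the dictionary in expectation, with no sparsity, incoherence or margin assumption.

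## 1 Introduction

Predictive sparse coding applies a linear predictor to LASSO codes computed from a learned dictionary. The codes can jump when the dictionary moves. Mehta and Gray (2012) controlled these jumps through the *$s$-margin*, which measures how far the inactive atoms are from becoming active. The condition was later used for transfer learning by Kumagai (2016) and, under the name *encoder gap*, for adversarial robustness by Sulam et al. (2020).

In this literature the margin is measured on data or derived from a sparse generative model with an incoherent dictionary. Mehta and Gray also made an experimental observation: when the codes are $s$-sparse, the $(s+\rho)$-margin becomes appreciable already for small $\rho$. They suggested that doubling $s$ may secure a moderate margin.

We ask whether *every* dictionary is close to one with a margin, whatever the data. To our knowledge this question has not been studied. The answer is yes, and only the lengths of the atoms need to change.

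**Contributions.** For an arbitrary dictionary whose atoms may be slightly shortened, we prove:

1. A lower bound on the $(s+\rho)$-margin of $s$-sparse codes. For the $2s$-margin it depends on neither the dimension nor $s$, once $s$ exceeds the logarithm of the sample size. (Theorem 1)
2. A stability bound with no conditions on the dictionary or the data, and a resulting dimension-free learning bound. (Theorem 2 and Corollary 6)
3. In the overcomplete setting, a margin on all inputs at once, with a nearly matching converse. (Theorem 3)
4. In the infinite-dimensional setting, a margin on all inputs of optimal order, and the exact exponent in the trade-off between margin and sparsity. (Theorems 4 and 5)

### 1.1 The sparse coding problem

Let $\mathbb B$ be the unit ball of a Hilbert space of dimension $d\le\infty$. A dictionary is a tuple $D=(D_1,\dots,D_k)\in\mathcal D:=\mathbb B^k$. For $0<\lambda\le1$, the code of $x\in\mathbb B$ is
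$$\varphi_D(x)\in\arg\min_z\ \tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .$$
By LASSO duality, the residual $u=x-D\varphi_D(x)$ is the projection of $x$ onto
$$K(D):=\{u:\ |\langle D_j,u\rangle|\le\lambda\text{ for all }j\}.$$
Thus the residual is unique, $\|u\|\le1$, and every point of $K(D)\cap\mathbb B$ is its own residual. The *slack* of atom $j$ is $\lambda-|\langle D_j,u\rangle|$. Atoms in the support of the code have zero slack.

**Random perturbation.** Rescaling columns at random is the randomized LASSO of Meinshausen and Bühlmann (2010), who studied variable selection under a sparse eigenvalue condition. That generic perturbations remove exact degeneracy is well known (Drusvyatskiy and Lewis, 2011).

The closest quantitative work concerns exponential shifts. Miller et al. (2015, Lemma 2.2) bound the number of near-winners in a randomly shifted minimum, which corresponds to a single active atom. Kelner and Spielman (2006) and Bach et al. (2025) perturb the right-hand sides of linear programs. The latter bound the *smallest* nonbasic slack at a typical feasible basis, losing a factor $d\log k$. This corresponds to $s=d$ and $\rho=0$ in Theorem 1. We take the exponential law from these works. Our bounds cover every order statistic of the slacks, replace the dimension by the observed sparsity, and extend to all inputs simultaneously.

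## 2 Conditions and main results

**Definition 1 ($s$-margin; Mehta and Gray).** $\operatorname{margin}_s(D,x)$ is the $(s+1)$th smallest of the $k$ slacks, or $+\infty$ if $s\ge k$.

**Definition 2 (Shrinkage).** Fix $0<\sigma\le\frac12$. For $\xi\in[0,\sigma]^k$, the dictionary $D^\xi$ with atoms $e^{-\xi_j}D_j$ is a *$\sigma$-shrinkage* of $D$. In the *random shrinkage*, the $\xi_j$ are independent with
$$\Pr\{\xi_j\le t\}=\frac{e^{\alpha t}-1}{k}\quad(0\le t\le\sigma),\qquad \alpha:=\frac{\log(k+1)}{\sigma}>1 .$$

A shrinkage moves each atom by at most $\sigma$. It is equivalent to replacing the penalty on coordinate $j$ by $\lambda e^{\xi_j}$, so it changes the optimal LASSO value by a factor of at most $e^\sigma$ at every input. The random shrinkage depends on neither the dictionary nor the data, and its codes are almost surely unique (Lemma 1).

**Theorem 1 (Margin from Sparsity).** *Fix $D\in\mathcal D$, points $x_1,\dots,x_m\in\mathbb B$, integers $s,\rho\ge0$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over the random shrinkage, every $x_i$ with $\|\varphi_{D^\xi}(x_i)\|_0\le s$ satisfies*
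$$\operatorname{margin}_{s+\rho}(D^\xi,x_i)>\frac{\lambda}{4\alpha}\cdot\frac{\rho+1}{s+\rho+2}\cdot\Big(\frac\delta m\Big)^{1/(\rho+1)} .$$
*In particular, if $\rho=s\ge\log(m/\delta)$, the $2s$-margin at these points exceeds $\lambda/(22\alpha)$.*

*Proof sketch.* We expand an exponential moment of the number of nearly active atoms as a sum over possible supports. Each term is dominated by the probability of that support in a randomly thinned dictionary, and these probabilities sum to one. The proof is in Section 6.

Shrinkage also supplies sparsity and conditioning of the active atoms.

**Theorem 2 (Unconditional Stability).** *Let $D,\tilde D\in\mathcal D$ and $x,\tilde x\in\mathbb B$, and let $S$ be the support of $\varphi_{D^\xi}(x)$ under the random shrinkage. Then*
$$\mathsf E\operatorname{tr}\big[((D^\xi_S)^TD^\xi_S)^{-1}\big]\le\frac{\alpha}{\lambda^2},\tag{1}$$
$$\mathsf E\,\|\varphi_{D^\xi}(x)-\varphi_{\tilde D^\xi}(x)\|_2\le\frac{\alpha}{\lambda^2}\,\|D-\tilde D\|_2,\tag{2}$$
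$$\mathsf E\,\|\varphi_{D^\xi}(x)-\varphi_{D^\xi}(\tilde x)\|_2^2\le\frac{\alpha}{\lambda^2}\,\|x-\tilde x\|^2.\tag{3}$$

The trace in (1) dominates both $|S|$ and the inverse of the smallest eigenvalue of the active Gram matrix. The stability theorem of Mehta and Gray is deterministic, but it needs incoherence, a margin $\tau$, and $\|D-\tilde D\|_2\le\tau^2\lambda/43$. Inequality (2) needs none of these.

*Proof sketch.* A diagonal entry of the inverse Gram matrix is the rate at which a coefficient decreases as its own penalty grows. Integration by parts gives (1), and integration along a segment gives (2) and (3). The proof is in Appendix A.

### 2.1 Main results

The next three theorems concern all inputs at once. Throughout, $\delta\in(0,1)$. For $0<\theta\le\frac12$ write
$$\tau_\theta:=\lambda(1-e^{-\theta})\ge\tfrac34\lambda\theta .$$

**Theorem 3 (Overcomplete Margin Bound).** *Let $d<\infty$ and let $\rho\ge0$ be an integer.*

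*(a) For every $D\in\mathcal D$, with probability at least $1-\delta$ the random shrinkage satisfies*
$$\operatorname{margin}_{d+\rho}(D^\xi,x)>\frac{\lambda}{3\alpha}\Big(\frac{\delta}{e\,(34\alpha)^d}\Big)^{1/(\rho+1)}\qquad\text{for all }x\in\mathbb B .$$

*(b) If $\rho<d$ and $\lambda\le1/(2\sqrt d)$, there is a dictionary with $d+\rho+1$ atoms such that every $\sigma$-shrinkage has an input $x\in\mathbb B$ with*
$$\operatorname{margin}_{d+\rho}(D^\xi,x)\le4\lambda\,(2/3)^{\lfloor d/(\rho+1)\rfloor}.$$

**Theorem 4 (Infinite-Dimensional Margin Bound).**

*(a) Let $d\le\infty$, $D\in\mathcal D$, $0<\theta\le\frac12$, and*
$$s\ge e\,(k+1)^{\theta/\sigma}\Big(\frac{16\alpha^2\log(2k+1)}{\lambda^2}+\log\frac e\delta\Big).$$
*With probability at least $1-\delta$, the random shrinkage satisfies $\operatorname{margin}_s(D^\xi,x)>\tau_\theta$ for all $x\in\mathbb B$.*

*(b) Let $k\ge36$, $d=\lfloor\log_6k\rfloor$ and $\lambda\le\frac45$. There is $D\in\mathcal D$ such that every $\tilde D\in\mathcal D$ with $\max_j\|\tilde D_j-D_j\|\le\frac1{10}$ satisfies*
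$$\inf_{x\in\mathbb B}\operatorname{margin}_s(\tilde D,x)\le\frac{4\lambda\log s}{d-1}\qquad(1\le s<k).$$

Let $s^*$ be the least $s$ such that every $k$-atom dictionary, in any dimension, has a $\sigma$-shrinkage whose $s$-margin exceeds $\tau_\theta$ at every $x\in\mathbb B$.

**Theorem 5 (Staircase Law).** *Let $0<\theta<\sigma$, $h=\lceil\sigma/\theta\rceil$ and $\varepsilon=\frac12\big(\frac{\sigma}{h-1}-\theta\big)$. If $1\le1/(6h\lambda^2)\le k$, then*
$$\frac14\Big(\frac1{6h\lambda^2}\Big)^{1-1/h}k^{1/h}\ \le\ s^*\ \le\ 4\Big(\frac{16\log(2k+1)}{\varepsilon^2\lambda^2}\Big)^{1-1/h}k^{1/h}.$$
*The lower bound holds even for dictionaries with unit atoms and $D^TD\succeq\frac12I$.*

Finally, let $f_{D,w}(x)=\langle w,\varphi_D(x)\rangle$ with $\|w\|_2\le r$. Let the loss $l$ take values in $[0,b]$ and be $L$-Lipschitz in the prediction. Write $P_{\mathbf z}$ for the empirical measure of $m$ independent labeled points drawn from $P$.

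**Corollary 6 (Learning Bound).** *There is an absolute constant $C$ such that, for every $P$ and every $d\le\infty$,*
$$\mathsf E_{\mathbf z}\sup_{D,w}\ \mathsf E_\xi\big|(P-P_{\mathbf z})\,l(\cdot,f_{D^\xi,w})\big|\le\frac{Ck}{\sqrt m}\Big(\frac{Lr\sqrt\alpha}{\lambda}+b\sqrt{\log\frac{3k\alpha m}{\lambda}}\Big).$$

### 2.2 Discussion of the results

Theorem 3 shows that allowing $\rho$ extra atoms is essential. Unique codes are always $d$-sparse, yet the $d$-margin can remain exponentially small under every shrinkage. At $\rho=d$, part (a) with $\delta=\frac12$ gives a margin of $\lambda/(240\alpha^2)$, with no dependence on $d$. For $\rho<d$, the exponents in (a) and (b) differ by a factor $O(\log(2\alpha))$.

In Theorem 4, fix $\lambda\le\frac45$ and $\sigma\le\frac1{10}$, and let $k$ be large. For $\log^4k\le s<k$ we may choose $\theta$ with $(k+1)^{\theta/\sigma}=s^{1/5}$. The two parts then show that the best $s$-margin that can be guaranteed on the whole ball is
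$$\Theta\Big(\frac{\log s}{\log k}\Big).$$
Changing lengths at random is therefore as good, up to a constant, as moving the atoms in arbitrary directions with full knowledge of the dictionary.

Theorem 5 determines $s^*$ up to one logarithm, jointly in $k$ and $\lambda$. With the other parameters fixed,
$$s^*=k^{1/\lceil\sigma/\theta\rceil+o(1)} .$$
Additional shrinkage improves the exponent only when $\sigma$ passes a multiple of $\theta$.

**Remarks on conditions.** Corollary 6 applies to any learning algorithm followed by one random shrinkage. Up to logarithms it has the $k/\sqrt m$ order of Mehta and Gray's dimension-free bound, without their three conditions or their second sample. It compares the risk of the shrunken predictor with that predictor's own empirical risk, which may differ from the empirical risk before shrinkage.

Without shrinkage no such bound holds. Take $\lambda<\frac12$, the points $(e_0+e_i)/\sqrt2$ for $1\le i\le n$, a unit vector $v=n^{-1/2}\sum_i\pm e_i$, and the two atoms $\sqrt{1-t^2}\,e_0\pm tv$. For small $t$, point $i$ uses only the atom indicated by the sign of $v_i$, with coefficient close to $2^{-1/2}-\lambda$. Two atoms thus fit arbitrary signs, at a constant scale, on arbitrarily many points.

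## 3 Tools

### 3.1 Nondegeneracy

**Lemma 1 (Uniqueness).** *Under the random shrinkage, almost surely every subdictionary of $D^\xi$ gives every input a unique code. For fixed $x$, almost surely every atom outside the support has positive slack.*

*Proof.* For each linearly dependent set $T$ of atoms, fix $v\ne0$ supported on $T$ with $Dv=0$. If all atoms in $T$ have zero slack at some $u$, then $\sum_j\pm v_je^{\xi_j}=0$ for some choice of signs. This is a null event. Hence atoms with zero slack are linearly independent, and the residual determines the code.

If the support is $S$, the residual equals the residual $u_S$ for the subdictionary $S$, which depends only on $\xi_S$. For each fixed $S$ and $j\notin S$, the event $|\langle D_j,u_S\rangle|=\lambda e^{\xi_j}$ is null. ∎

### 3.2 Profiles and regular laws

Define the *profile* $g(u)\in\mathbb R^k$ by
$$g_j(u):=\log\max\{|\langle D_j,u\rangle|/\lambda,\ \tfrac12\}.$$
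Since $\xi_j\ge0$ and $\theta<\log2$, atom $j$ of $D^\xi$ satisfies, at the point $u$,
$$\text{slack}\ge0\iff\xi_j\ge g_j(u),\qquad\quad\text{slack}\le\tau_\theta\iff\xi_j\le g_j(u)+\theta .\tag{4}$$

Call a law on $[0,\sigma]$ *$(\omega,\eta,H)$-regular* if
$$\Pr\{t\le\xi_j\le t+\omega\}\le\eta\,\big(\Pr\{\xi_j<t\}+H/k\big)\qquad\text{for all }t\in\mathbb R.\tag{5}$$
The law in Definition 2 is $(\omega,e^{\alpha\omega}-1,1)$-regular for every $\omega>0$. For $t\in[0,\sigma]$, the left side of (5) is at most $(e^{\alpha\omega}-1)e^{\alpha t}/k$, which equals the right side. For $t<0$ it is at most $(e^{\alpha\omega}-1)/k$, and for $t>\sigma$ it vanishes.

Let $\mathcal N(\varepsilon)$ be the least number of axis-parallel cubes of side $\varepsilon$ that cover
$$\{g(u):\ u\in\mathbb B,\ \|D^Tu\|_\infty\le2\lambda\}.$$
As $e^\sigma\le2$, this set contains the profile of every residual of every $\sigma$-shrinkage.

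**Lemma 2 (Uniform Margin).** *If the $\xi_j$ are independent with a $(\theta+\varepsilon,\eta,H)$-regular law, then*
$$\Pr\big\{\exists x\in\mathbb B:\ \operatorname{margin}_s(D^\xi,x)\le\tau_\theta\big\}\le\mathcal N(\varepsilon)\,e^H\Big(\frac\eta{1+\eta}\Big)^{s+1}.$$

*Proof.* Fix a cube $t+[0,\varepsilon]^k$ of the cover. Let $Y$ count the indices with $t_j\le\xi_j\le t_j+\theta+\varepsilon$. Let $q_j$ be the probability of that event, and let $p_j=\Pr\{\xi_j<t_j\}$.

Suppose an input with $s$-margin at most $\tau_\theta$ has its residual's profile in this cube. By (4), $\xi\ge t$ coordinatewise and $Y\ge s+1$. On the other hand, independence and (5) give
$$\mathsf E\big[\mathbf 1\{\xi\ge t\}(1+1/\eta)^Y\big]=\prod_j(1-p_j+q_j/\eta)\le(1+H/k)^k\le e^H .$$
Apply Markov's inequality and sum over the cubes. ∎

### 3.3 Covering numbers

The following bounds are standard. The second uses the perceptron argument of Zhang (2002).

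**Lemma 3.** *For $0<\varepsilon\le1$,*
$$\mathcal N(\varepsilon)\le(17/\varepsilon)^d\qquad\text{and}\qquad\log\mathcal N(\varepsilon)\le\frac{16\log(2k+1)}{\lambda^2\varepsilon^2}.$$

*Proof.* The map $c\mapsto\log\max\{|c|,\frac12\}$ is 2-Lipschitz, so it suffices to cover the vectors $D^Tu/\lambda$ by $\ell_\infty$ balls of radius $\varepsilon/4$. They lie in a ball of radius 2 in a subspace of dimension at most $d$. The volume bound gives $(1+16/\varepsilon)^d$ balls.

For the second bound, put $a=\lambda\varepsilon/4$ and start from $v=0$. While some $j$ has $|\langle D_j,u-v\rangle|>a$, add $aD_j$ to $v$ with the sign of this inner product. Each step lowers $\|u-v\|^2$ by at least $a^2$. The process therefore stops within $1/a^2$ steps, at one of at most $(2k+1)^{1/a^2}$ points. ∎

## 4 Overcomplete setting

*Proof of Theorem 3(a).* Apply Lemma 2 with $\varepsilon=\theta$, $H=1$ and $\eta=e^{2\alpha\theta}-1$, so that $\eta/(1+\eta)\le2\alpha\theta$. By Lemma 3, the probability that some input has $(d+\rho)$-margin at most $\tau_\theta$ is bounded by
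$$e\,(17/\theta)^d(2\alpha\theta)^{d+\rho+1}=e\,(34\alpha)^d(2\alpha\theta)^{\rho+1}.$$
Choose $\theta$ to make this equal to $\delta$. Then $\theta\le1/(2\alpha)\le\frac12$, and $\tau_\theta\ge\frac34\lambda\theta$ gives the claim. ∎

For the converse we use subset sums that remain dense after any rescaling.

*Proof of Theorem 3(b).* Split the $d$ coordinates into $\rho+1$ blocks, each of size at least $n_0=\lfloor d/(\rho+1)\rfloor$. In a block of size $n$, take the atoms $e_1,\dots,e_n$ and $v=\sum_{i=1}^n(2/3)^ie_i$. Note that $\|v\|<1$. After any shrinkage, the constraints of this block are
$$|u_i|\le\lambda_i\quad(1\le i\le n),\qquad|\langle v,u\rangle|\le\lambda_0,$$
with $\lambda_0,\dots,\lambda_n\in[\lambda,2\lambda]$.

Set $y_0=\lambda_0$. Successively choose $u_i=\pm\lambda_i$ with the sign of $y_{i-1}$, using either sign at zero, and put $y_i=y_{i-1}-(2/3)^iu_i$. Then $|y_i|\le2\lambda(2/3)^i$ by induction. Indeed, $|y_{i-1}|\le3\lambda(2/3)^i$, and the step toward zero has length between $\lambda(2/3)^i$ and $2\lambda(2/3)^i$. Consequently
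$$|\langle v,u\rangle-\lambda_0|\le\varepsilon\lambda_0,\qquad\varepsilon:=2(2/3)^{n_0}.$$

Concatenate these vectors over the blocks and divide by $1+\varepsilon$. The resulting point $x$ lies in $K(D^\xi)$ and has norm at most $2\lambda\sqrt d\le1$, so it is its own residual. All $d+\rho+1$ slacks are at most $\lambda\big(1-\frac{1-\varepsilon}{1+\varepsilon}\big)\le2\varepsilon\lambda$. ∎

## 5 Infinite-dimensional setting

### 5.1 The optimal order of the margin

*Proof of Theorem 4(a).* Apply Lemma 2 with $\varepsilon=1/\alpha$, $H=1$ and $1+\eta=e^{\alpha\theta+1}=e(k+1)^{\theta/\sigma}$. By Lemma 3 and $\frac{\eta}{1+\eta}\le e^{-1/(1+\eta)}$, the failure probability is at most
$$\exp\Big(\frac{16\alpha^2\log(2k+1)}{\lambda^2}+1-\frac{s+1}{e(k+1)^{\theta/\sigma}}\Big)\le\delta .\qquad∎$$

The converse adapts a Brunn–Minkowski counting argument that Vander Woude et al. (2023) used for partitions of Euclidean space.

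*Proof of Theorem 4(b).* The unit sphere has a $5^{-1/2}$-net of size at most $(1+2\sqrt5)^d\le k$. Let $D$ list this net, with repetitions if necessary. Every unit vector has inner product at least $\frac9{10}$ with some $D_j$, and hence at least $\frac45$ with $\tilde D_j$. Thus $K=K(\tilde D)$ satisfies
$$\lambda\mathbb B\subseteq K\subseteq\tfrac54\lambda\mathbb B\subseteq\mathbb B .$$

Suppose the $s$-margin exceeds $t\lambda$ everywhere, where $0<t<1$. Each facet $F$ of $K$ lies in a hyperplane $\{\langle a,u\rangle=\lambda\}$ with $a=\pm\tilde D_j$ for some $j$. This hyperplane is at distance at least $\lambda$ from the origin, so $F$ lies in a $(d-1)$-dimensional ball of radius $\frac34\lambda$. By convexity,
$$F':=(1-t)F+t\lambda(\mathbb B\cap a^\perp)\subseteq K\cap\{\langle a,u\rangle=(1-t)\lambda\}.$$
Writing $|\cdot|$ for $(d-1)$-dimensional volume, the Brunn–Minkowski inequality gives
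$$|F'|\ge\big(1-t+\tfrac43t\big)^{d-1}|F|=(1+t/3)^{d-1}|F| .$$

Let $C_F=\{u\in\partial K:\langle a,u\rangle\ge(1-t)\lambda\}$. The ray in direction $a$ from any point of $F'$ meets $C_F$. Since orthogonal projection does not increase area, $|C_F|\ge|F'|$. Summing over the facets, we find a point $x\in\partial K$ that lies in at least $(1+t/3)^{d-1}$ of the sets $C_F$.

These facets come from distinct atoms, because $a$ and $-a$ cannot both have positive inner product with $x$. Each of these atoms has slack at most $t\lambda$ at $x$. Hence
$$s\ge(1+t/3)^{d-1}\ge e^{(d-1)t/4}.$$
As the $s$-margin never exceeds $\lambda$ for $s<k$, the claim follows. ∎

### 5.2 The staircase law

For the upper bound we use $h$ discrete lengths with geometrically growing populations, as in the sampling hierarchy of Thorup and Zwick (2005).

*Proof of Theorem 5, upper bound.* Put $\Delta=\sigma/(h-1)$. Since $(h-1)\theta<\sigma$, we have $\varepsilon>0$ and $\theta+\varepsilon<\Delta$. Let $H=16\log(2k+1)/(\varepsilon\lambda)^2$, so that $\mathcal N(\varepsilon)\le e^H$. If $H\ge k$, the bound follows from $s^*\le k$. Otherwise put $\beta=(k/H)^{1/h}>1$, and draw the $\xi_j$ independently from $\{0,\Delta,\dots,(h-1)\Delta\}$ with
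$$\Pr\{\xi_j\le i\Delta\}=\beta^{i+1}H/k\qquad(0\le i\le h-1).$$

An interval $[t,t+\theta+\varepsilon]$ contains at most one level $i\Delta$. If $i=0$, its mass is $\beta H/k$. If $i\ge1$, its mass is $(\beta-1)\Pr\{\xi_j<t\}$. The law is therefore $(\theta+\varepsilon,\beta,H)$-regular. Lemma 2 bounds the failure probability by $\exp\big(2H-\frac{s+1}{2\beta}\big)$, which is less than one for $s=\lfloor4H\beta\rfloor$. ∎

*Proof of Theorem 5, lower bound.* Let $n=\lfloor1/(6h\lambda^2)\rfloor$ and $\beta=\lfloor(k/n)^{1/h}\rfloor$. Take $n$ complete $\beta$-ary trees of depth $h$, and orthonormal vectors $e_v$ indexed by all their nodes. Each leaf $j$ defines a unit atom
$$D_j=\frac{e_j}{\sqrt2}+\frac1{\sqrt{2h}}\sum_{v\text{ a proper ancestor of }j}e_v .$$
Pad to $k$ atoms with further orthonormal vectors. The leaf coordinates ensure $D^TD\succeq\frac12I$.

Fix any $\xi\in[0,\sigma]^k$, and let $a(v)$ be the minimum of $\xi_j$ over the leaves in the subtree of $v$. Each tree has an internal node $v$ all of whose children $v'$ satisfy $a(v')\le a(v)+\theta$. Otherwise we could descend from the root, increasing $a$ by more than $\theta$ at each step, and reach a leaf with $\xi_j>h\theta\ge\sigma$.

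Choose one such node in each tree, and let
$$x=\sum_{v\text{ chosen}}\lambda\sqrt{2h}\,e^{a(v)}e_v .$$
Then $\|x\|^2\le2e\,hn\lambda^2\le1$. A leaf $j$ below a chosen node $v$ has $\langle D_j^\xi,x\rangle=\lambda e^{a(v)-\xi_j}\le\lambda$, and all other atoms are orthogonal to $x$. So $x$ is its own residual.

The subtree of each child of a chosen node $v$ contains a leaf with $\xi_j\le a(v)+\theta$, and this leaf has slack at most $\tau_\theta$. There are $n\beta$ such leaves, so $s^*\ge n\beta$. Each of the two floors loses at most a factor of two. ∎

## 6 The $s$-margin on a sample

Lemma 2 pays for a cover of all residuals. At a fixed input we can instead pay for the size of the support that actually occurs. The proof uses random thinning in the manner of Clarkson and Shor (1989).

**Lemma 4 (Moment Inequality).** *Fix $D$, $x$ and $0<\theta\le\frac12$, and put $\eta=e^{\alpha\theta}-1$. Under the random shrinkage, let $S$ be the support of the code, and let $R$ count the atoms outside $S$ with slack at most $\tau_\theta$. Then for every $\kappa\in(0,1)$,*
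$$\mathsf E\Big[\Big(1+\frac{1-\kappa}{\eta}\Big)^{R}\kappa^{|S|+1}\Big]\le1 .$$

*Proof.* For $T\subseteq[k]$, let $u_T$ be the residual of $x$ for the subdictionary $D_T^\xi$. Let $G_T$ be the event that the corresponding code uses every atom of $T$. For $j\notin T$, define
$$p_j^T=\Pr\{\xi_j<g_j(u_T)\mid\xi_T\},\qquad q_j^T=\Pr\{g_j(u_T)\le\xi_j\le g_j(u_T)+\theta\mid\xi_T\}.$$
All of these objects depend only on $\xi_T$.

By Lemma 1, (4) and the LASSO optimality conditions, the following holds almost surely. The code for a subdictionary $J$ has support $T$ if and only if $T\subseteq J$, the event $G_T$ occurs, and $\xi_j\ge g_j(u_T)$ for all $j\in J\setminus T$.

Form $J$ by keeping each index independently with probability $\pi$. Summing over the possible supports gives
$$\sum_T\pi^{|T|}\,\mathsf E\Big[\mathbf 1_{G_T}\prod_{j\notin T}(1-\pi p_j^T)\Big]=1\qquad(0<\pi\le1).\tag{6}$$
Now take $J=[k]$ and $y=(1-\kappa)/\eta$. The same characterization gives
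$$\mathsf E\big[(1+y)^R\kappa^{|S|}\big]=\sum_T\kappa^{|T|}\,\mathsf E\Big[\mathbf 1_{G_T}\prod_{j\notin T}(1-p_j^T+yq_j^T)\Big].\tag{7}$$

Put $a=1+(1-\kappa)/k$ and $\pi=\kappa/a$. By (5),
$$1-p_j^T+yq_j^T\le1-p_j^T+(1-\kappa)(p_j^T+1/k)=a(1-\pi p_j^T).$$
Thus (7) is at most $a^k$ times the left side of (6). Finally, $a^k\le e^{1-\kappa}\le1/\kappa$. ∎

*Proof of Theorem 1.* If $|S|\le s$ and the $(s+\rho)$-margin is at most $\tau_\theta$, then $R\ge\rho+1$. Take $\kappa=(s+1)/(s+\rho+2)$, for which $\kappa^{-(s+1)}\le e^{\rho+1}$. By Lemma 4 and Markov's inequality, this event has probability at most
$$\Big(e\eta\,\frac{s+\rho+2}{\rho+1}\Big)^{\rho+1}.$$
Choose $\eta$ to make this equal to $\delta/m$, and take a union bound over the sample. Then $\eta\le1/e$, so $\theta=\log(1+\eta)/\alpha\le\frac12$. Since $\alpha>1$, Bernoulli's inequality gives
$$\frac{\tau_\theta}\lambda=1-(1+\eta)^{-1/\alpha}\ge\frac{\eta}{\alpha(1+\eta)}\ge\frac{e\eta}{4\alpha},$$
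which is the stated bound. The last assertion follows from $8e<22$. ∎

The guarantee is of order $1/m$ at $\rho=0$. Its dependence on $m$ disappears once $\rho\approx\log m$, and it then grows linearly in $\rho$ until $\rho\approx s$. This agrees qualitatively with the experiments of Mehta and Gray, and proves their suggestion about the $2s$-margin for randomly shrunken dictionaries.

## 7 Discussion and open problems

A coding margin can be arranged near every dictionary, for every data distribution, at a small cost in the coding objective. Our results concern the shrunken dictionary. They do not show that an unmodified training algorithm finds a margin.

Two quantitative gaps remain: the factor $\log\alpha$ between the exponents in Theorem 3, and the logarithm in Theorem 5. Conditioning is less well understood than the margin. Shrinkage cannot improve the conditioning of all $s$-atom subdictionaries, and (1) controls the active ones only in expectation at each input. Does every dictionary have a shrinkage whose active subdictionaries are polynomially well conditioned at all inputs simultaneously?

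## Appendix A. Proof of the Unconditional Stability Theorem

Bounding the diagonal of a Hessian by the gradient under exponential-type noise is an idea from perturbed-leader algorithms (Abernethy et al., 2015). We apply it to the LASSO after adding a ridge term, which removes jumps.

**Regularization.** For $\nu>0$, let $z$ minimize
$$\tfrac12\|x-Dz\|^2+\tfrac\nu2\|z\|_2^2+\lambda\sum_je^{\xi_j}|z_j| .$$
Put $A=\operatorname{diag}(e^{-\xi_j})$, $\zeta=A^{-1}z$, $u=x-Dz$ and $S=\operatorname{supp}z$. Define
$$G=D_S^TD_S+\nu I,\qquad M=A_SGA_S=(D_S^\xi)^TD_S^\xi+\nu A_S^2,$$
with $\operatorname{tr}M^{-1}=0$ if $S$ is empty. Strong convexity makes $z$ locally Lipschitz in $(D,x,\xi)$. The optimality conditions give $\lambda\|\zeta\|_1+\nu\|z\|_2^2=\langle u,x-u\rangle$. This quantity is nonnegative and at most $\|x\|^2/4$, so
$$\|u\|\le1,\qquad\|\zeta\|_1\le\frac1{4\lambda}.\tag{8}$$

For fixed $(D,x)$, the second argument in Lemma 1 shows that almost surely $|\langle D_j,u\rangle|<\lambda e^{\xi_j}$ for all $j\notin S$. At such a point the support and signs are locally constant in $(D,x,\xi)$, and
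$$Gz_S=D_S^Tx-\lambda\,(e^{\xi_j}\operatorname{sign}z_j)_{j\in S}.\tag{9}$$

**The trace.** Differentiating (9) in $\xi_j$ gives, almost everywhere,
$$\mathbf 1\{j\in S\}\,(M^{-1})_{jj}=-\frac{e^{\xi_j}}{\lambda}\,\frac{\partial|z_j|}{\partial\xi_j}.$$
Fix the other coordinates of $\xi$, and let $y(t)$ be the value of $|z_j|$ at $\xi_j=t$. The density of $\xi_j$ is $\alpha e^{\alpha t}/k$. Integrating by parts and dropping the nonpositive boundary term at $\sigma$, we get
$$\mathsf E_{\xi_j}\big[\mathbf 1\{j\in S\}(M^{-1})_{jj}\big]=-\frac{\alpha}{\lambda k}\int_0^\sigma e^{(\alpha+1)t}y'(t)\,dt\le\frac{\alpha\,y(0)}{\lambda k}+\frac{\alpha+1}{\lambda}\,\mathsf E_{\xi_j}|\zeta_j| .$$
By (8), $y(0)\le1/(4\lambda)$. Taking expectations and summing over $j$ gives
$$\mathsf E\operatorname{tr}M^{-1}\le\frac{2\alpha+1}{4\lambda^2}\le\frac{3\alpha}{4\lambda^2}.\tag{10}$$

**Stability.** Move $(D,x)$ linearly to $(\tilde D,\tilde x)$ in unit time. The path stays in $\mathcal D\times\mathbb B$, so (8) and (10) hold at each time. Put $E=(\tilde D-D)A$ and $\varepsilon=\|\tilde D-D\|_2\ge\|E\|_2$. By Fubini's theorem, for almost every $\xi$ we may differentiate (9) at almost every time. This gives
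$$M\dot\zeta_S=E_S^Tu+(D_S^\xi)^T(\dot x-E\zeta),$$
and $\dot\zeta$ vanishes off $S$. Since $(D_S^\xi)^TD_S^\xi\preceq M$, we have $\|M^{-1}(D_S^\xi)^T\|_2^2\le\|M^{-1}\|_2\le\operatorname{tr}M^{-1}$. Therefore
$$\|\dot\zeta\|_2\le\varepsilon\operatorname{tr}M^{-1}+\sqrt{\operatorname{tr}M^{-1}}\,\Big(\|\dot x\|+\frac\varepsilon{4\lambda}\Big).$$

If $\dot x=0$, then (10) and $\alpha>1$ give $\mathsf E\|\dot\zeta\|_2\le\big(\frac34+\frac{\sqrt3}8\big)\frac{\alpha\varepsilon}{\lambda^2}\le\frac{\alpha\varepsilon}{\lambda^2}$. If $\varepsilon=0$, then $\mathsf E\|\dot\zeta\|_2^2\le\frac{\alpha}{\lambda^2}\|\dot x\|^2$. Integrating over time, with Cauchy–Schwarz in the second case, proves (2) and (3) for $\zeta$.

**Removing the ridge.** Let $\nu\to0$. By (8) and uniqueness, $\zeta\to\varphi_{D^\xi}(x)$ almost surely, and likewise at the other endpoint. By the positive slacks in Lemma 1, the supports eventually agree, so $M$ converges to the active Gram matrix. Fatou's lemma yields (1)–(3). ∎

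## Appendix B. Proof of the Learning Bound

We use Talagrand's comparison theorem (see Vershynin, 2018, Sections 8.5–8.6). If $\Gamma$ is a centered Gaussian process and $\|X_t-X_{t'}\|_{\psi_2}\le a\|\Gamma_t-\Gamma_{t'}\|_{L^2}$ for all $t,t'$, then $\mathsf E\sup_{t,t'}|X_t-X_{t'}|\le Ca\,\mathsf E\sup_t\Gamma_t$. Below, $C$ denotes an absolute constant that may change.

By enlarging the space we may assume $d\ge k$. Following Maurer and Pontil (2010) and Mehta and Gray, write $D=UV$, where $U$ is an isometry from $\mathbb R^k$ and $V$ is a dictionary in $\mathbb R^k$. Then $\varphi_{D^\xi}(x)=\varphi_{V^\xi}(U^Tx)$. For a labeled point $(x,y)$, let $\Phi_{U,V,w}(x,y)$ be the function
$$\xi\mapsto l\big(y,\langle w,\varphi_{V^\xi}(U^Tx)\rangle\big).$$
We must bound $\mathsf E\sup\|(P-P_{\mathbf z})\Phi_{U,V,w}\|_{L^1(\xi)}$.

Put $\varepsilon=\lambda/\sqrt{\alpha m}$. Cover each column of $V$ to accuracy $\varepsilon/\sqrt k$, and $w$ to accuracy $r\varepsilon$. This gives a net of $N\le(3\sqrt k/\varepsilon)^{k^2+k}$ pairs. By (2) and (8), passing to the net changes each $\Phi(x,y)$ in $L^1(\xi)$ by at most
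$$Lr\varepsilon\Big(\frac{\alpha}{\lambda^2}+\frac1{4\lambda}\Big)\le\frac{2Lr\sqrt\alpha}{\lambda\sqrt m}.$$
On the net, bound the $L^1(\xi)$ norm by the $L^2(\xi)$ norm and symmetrize with independent standard Gaussians $\gamma_i$. It remains to bound
$$\frac{\sqrt{2\pi}}m\,\mathsf E\max_{(V,w)}\sup_UX_U,\qquad X_U:=\Big\|\sum_{i=1}^m\gamma_i\Phi_{U,V,w}(x_i,y_i)\Big\|_{L^2(\xi)} .$$

Fix the sample and $(V,w)$. The norm of a centered Gaussian vector has $\psi_2$ norm at most $C$ times its $L^2$ norm. The triangle inequality and (3) therefore give
$$\|X_U-X_{U'}\|_{\psi_2}\le\frac{CLr\sqrt\alpha}{\lambda}\Big(\sum_i\|(U-U')^Tx_i\|^2\Big)^{1/2}.$$
The last factor equals $\|\Gamma_U-\Gamma_{U'}\|_{L^2}$ for $\Gamma_U=\sum_{i,j}\gamma_{ij}\langle Ue_j,x_i\rangle$, where the $\gamma_{ij}$ are independent standard Gaussians. Moreover $\mathsf E\sup_U\Gamma_U\le\sum_j\mathsf E\|\sum_i\gamma_{ij}x_i\|\le k\sqrt m$. Since $\mathsf EX_U\le b\sqrt m$ for each $U$, the comparison theorem gives
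$$\mathsf E\sup_UX_U\le b\sqrt m+\frac{CLr\sqrt\alpha}{\lambda}\,k\sqrt m .$$
Finally, $\sup_UX_U$ is a $b\sqrt m$-Lipschitz function of $(\gamma_i)$. By Gaussian concentration, maximizing over the net adds at most $b\sqrt{2m\log N}$. Collecting the terms proves Corollary 6. ∎
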